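\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Sim}{\mathrm{Sim}}

\begin{document}
\title{Fractional Powers of the Jaccard Similarity: An Asymptotically Sharp Sparsity Threshold for Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse feature vectors are often compared through both their values and their supports.
Aoshima, Kobayashi, and Minami multiply the cosine similarity by the $\beta$-th power of the Jaccard similarity, and they prove that the product is a kernel when $\beta$ is a non-negative integer.
In this paper, we determine asymptotically how far that assumption can be relaxed for vectors of arbitrary dimension with at most $s$ non-zero features.
The least exponent above which the product is always a kernel is $(b_*+o(1))s$ as $s\to\infty$.
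The constant $b_*$ is given by an explicit minimax formula, and $0.26<b_*<1/3$.
Below the threshold, only exponentially short intervals around the integers survive.
We find their exact exponential rate when $\beta/s\to b\in(0,b_*)$.
Around a fixed positive integer, the radius is $(3-2\sqrt2)^s$ up to polynomial factors.
All counterexamples consist of binary vectors.
For exponents greater than $1$, the same results hold for the Jaccard similarity alone.
\end{abstract}

\section{Introduction}

In document tagging and retrieval, a data entry activates a small part of a very large vocabulary.
Two entries can be compared by the angle between their feature vectors or by the overlap of their supports.
The nearest-neighbor classifier of Aoshima, Kobayashi, and Minami \cite{AKM} uses both.
For non-zero vectors $\bm x,\bm x'$ with supports $A,B$, their similarity is
\[
\Sim(\bm x,\bm x'):=J(A,B)^\beta\,\frac{\bm x^\top\bm x'}{\|\bm x\|_2\|\bm x'\|_2},
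\qquad J(A,B):=\frac{|A\cap B|}{|A\cup B|}.
\]
The hyper-parameter $\beta\ge0$ is real.
However, their Lemma 1 shows that $\Sim$ is a kernel only for integer $\beta$, because the proof multiplies $\beta$ copies of $J$.

This restriction cannot simply be dropped: for $\beta=1/2$, binary vectors with four active features already give a negative eigenvalue.
Yet the method is designed for sparse data, and sparsity does make some fractional exponents valid.

In this paper, we locate the valid exponents for vectors with at most $s$ non-zero features, with no bound on the dimension or on the number of data entries.
We prove the following as $s\to\infty$.
\begin{enumerate}
\item The least $\beta_0$ such that $\Sim$ is a kernel for all $\beta\ge\beta_0$ is $(b_*+o(1))s$, where $0.26<b_*<1/3$.
\item If $\beta/s\to b\in(0,b_*)$, validity is lost at distance $e^{-(I(b)+o(1))s}$ from the nearest integer. The function $I$ is explicit, and $b_*$ is the point where it changes sign.
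\item Near a fixed positive integer, validity is lost at distance $(3-2\sqrt2)^s$, up to polynomial factors in $s$.
\end{enumerate}
Each statement combines an extension of the kernel lemma with matching counterexamples.
For $\beta>1$, each also holds for $J^\beta$ without the cosine factor.

Section \ref{sec:prev} reviews earlier work.
Section \ref{sec:method} reduces the problem to one about weighted polynomials and states the results.
Section \ref{sec:ex} gives explicit datasets, and Section \ref{sec:concl} lists what remains open.
The longer proofs are collected in Appendix \ref{sec:proofs}.

\section{Previous Works}\label{sec:prev}

Positive definiteness of $J$ goes back to Gower \cite{Gower}, with further proofs and extensions in \cite{Bouchard,Gardner,Tripp}.
The case $\beta=1$ of $\Sim$ is the first CoRE kernel of Li \cite{Li}.
Together with the Schur product theorem, these results cover integer exponents.

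For real exponents, the basic theorem is due to FitzGerald and Horn \cite{FH}.
The entrywise power $\beta>0$ preserves positive semidefiniteness of all $n\times n$ matrices with non-negative entries exactly when $\beta$ is an integer or $\beta\ge n-2$.
Related thresholds are known for particular matrices \cite{Jain} and for prescribed zero patterns \cite{GKR}.
In our setting $n$ is unbounded and the Gram matrix need not have zeros, so these results give no fractional exponent.

Without a size restriction, only integer powers are expected to survive.
This is the pattern in Schoenberg's theorem \cite{Schoenberg}, in its discrete versions \cite{DP}, and in the theory of locality-sensitive hashing \cite{CK}.
Our Corollary \ref{cor:int} is an elementary statement of this kind.
The contribution of this paper is the sharp dependence on $s$, for which we know of no earlier result.

The closest phenomenon was found by Baslingker and Dan \cite{BD}.
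They perturb the diagonal of $(1+x_ix_j)_{i,j}$ so that the valid exponents contain many disjoint intervals around integers.
We show that such intervals arise for the Jaccard kernel itself, and we compute the exponential rate of their lengths.

Our tools are classical.
The symmetry reduction is in the spirit of Schrijver's block diagonalization \cite{Schrijver}.
The extremal polynomials come from weighted potential theory \cite{ST}, including the convexity argument that makes the support an interval.
One coefficient estimate is a univariate capacity bound of the kind used in \cite{BLP}.

\section{Method}\label{sec:method}

We first reduce positive definiteness to finitely many Hankel matrices.
We then represent these as moment matrices of signed weights.
The thresholds follow from a comparison of the positive and negative parts.

\subsection{Mathematical Formulation}

Let $\beta>0$.
We treat $\Sim$ and $J^\beta$ together by setting
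\[
\gamma:=\begin{cases}\beta+1&\text{for }\Sim,\\ \beta&\text{for }J^\beta,\end{cases}
\qquad m:=\lfloor\gamma\rfloor,\qquad \delta:=|\sin\pi\beta|.
\]
Here, $\delta$ lies between $2$ and $\pi$ times the distance from $\beta$ to the nearest integer.
Every numbered statement below applies to both similarities, and logarithms are natural.

We call $\beta$ \emph{$s$-admissible} if, for every $d$, all Gram matrices of non-zero vectors in $\mathbb R^d$ with at most $s$ non-zero elements are positive semidefinite.
Integers are always $s$-admissible \cite{AKM}.
The \emph{critical exponent} is
\[
\beta_*(s):=\inf\{\beta_0>0 \mid \text{every }\beta\ge\beta_0\text{ is $s$-admissible}\}.
\]

\subsection{Reduction to Hankel Matrices}

For integers $t\ge1$ and $k\ge0$, and a real polynomial $p(q)=\sum_iv_iq^i$, define
\[
H_t(k):=\sum_{u=0}^t(-1)^{t-u}\binom tu\frac{u^\gamma}{(2t+k-u)^\beta},
\qquad Q_t(p):=\sum_{i,j}v_iv_jH_t(i+j).
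\]

\begin{lemma}[Hankel Criterion]\label{lem:hankel}
The exponent $\beta$ is $s$-admissible if and only if $Q_t(p)\ge0$ whenever $1\le t\le s$ and $\deg p\le s-t$.
If it is not $s$-admissible, then there is a counterexample consisting of binary vectors.
\end{lemma}

\begin{proof}
Let $\bm x,\bm x'$ be unit vectors with supports $A,B$, and let $u=|A\cap B|$.
Newton's forward difference formula for $v\mapsto v^\gamma(|A|+|B|-v)^{-\beta}$ gives
\begin{equation}\label{eq:newton}
\frac{|A\cap B|^\gamma}{|A\cup B|^\beta}
=\sum_{\emptyset\ne T\subseteq A\cap B}H_{|T|}\bigl(|A\setminus T|+|B\setminus T|\bigr).
\end{equation}
If the forms $Q_t$ are non-negative, then each fixed $T$ contributes a kernel, which vanishes unless $T\subseteq A$ and $T\subseteq B$.
This proves sufficiency for $J^\beta$.
For $\Sim$, multiply the contribution of $T$ by the kernel $|T|^{-1}\sum_{j\in T}x_jx'_j$.
Since $\frac1t\binom{u-1}{t-1}=\frac1u\binom ut$ for $u\ge1$, the new sum is $\Sim(\bm x,\bm x')$.

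Conversely, suppose that $Q_t(p)<0$.
Take $t$ disjoint ordered pairs of features and a block of $D$ further features.
Consider the sets formed by one feature from each pair and $i\le s-t$ features from the block.
Give such a set the coefficient $\pm v_i/\binom Di$, with sign equal to the parity of the number of second features chosen.
Two independent random subsets of the block of fixed sizes are disjoint with probability tending to $1$ as $D\to\infty$.
Hence, the quadratic form of the left side of \eqref{eq:newton} tends to $2^tQ_t(p)<0$.
On binary vectors, that side equals $J^\beta$ or $\sqrt{|A||B|}\,\Sim$, respectively.
\end{proof}

\subsection{Positive and Negative Weights}

Throughout, $q\in(0,1)$ and $w:=-\log q$.
For $c\in(0,1]$, define
\[
P_c(q):=\min_{\rho>0}\frac{q^{1-\rho}-q^2}{\rho^c},
\qquad
N_c(q):=\max_{\rho>1}\frac{q^2-q^{1+\rho}}{\rho^c}.
\]
We call $t$ \emph{exceptional} if $t-m\in\{2,4,6,\ldots\}$.

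\begin{lemma}[Signed Weight]\label{lem:weight}
Let $\beta>0$ be a non-integer.
If $t$ is not exceptional, then $Q_t(p)\ge0$ for every $p$.
If $t$ is exceptional, $\beta\ge1/2$, and $\gamma>1$, then
\[
Q_t(p)=\frac{\Gamma(\gamma+1)}{\Gamma(\beta)}\int_0^1p(q)^2\bigl(W^+(q)-\delta W^-(q)\bigr)\,dq,
\]
where, with $c:=\beta/t$,
\begin{gather}
\frac{P_c(q)^t}{et^3}\le W^+(q)\le36\,t\,P_c(q)^{t-2},\label{eq:plus}\\
W^-(q)=\frac{w^{\beta-1}q^{t-1}}{\pi}\int_w^\infty\frac{(q-e^{-x})^t}{x^{\gamma+1}}\,dx
=\frac{w^{\beta-\gamma-1}}{\pi q}\int_1^\infty\frac{(q^2-q^{1+\rho})^t}{\rho^{\gamma+1}}\,d\rho.\label{eq:minus}
\end{gather}
\end{lemma}

Thus, on the exponential scale, the competing weights are $P_c^t$ and $\delta N_c^t$.
A first consequence needs no asymptotics:

\begin{corollary}[Integers Are Necessary without Sparsity]\label{cor:int}
If $\gamma\ge s-1$, then $\beta$ is $s$-admissible.
An exponent $\beta>0$ is $s$-admissible for all $s$ if and only if it is an integer.
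\end{corollary}

\subsection{Several Thresholds}

We begin with exponents that stay bounded as $s$ grows.

\begin{proposition}[Threshold for Bounded Exponents]\label{prop:small}
Assume that $\beta\ge1/2$, $\gamma>1$, and $s\ge2$.
\begin{enumerate}
\item[(i)] If $\delta\le(3-2\sqrt2)^s/(15s^5)$, then $\beta$ is $s$-admissible.
\item[(ii)] For each $B$ there is $C$ such that, if $\beta\le B$ and $\delta\ge s^C(3-2\sqrt2)^s$, then $\beta$ is not $s$-admissible.
\end{enumerate}
\end{proposition}

Next, let $\beta$ be proportional to $s$.
For an interval $E=[l,r]$ with $l<r<q$, the Green function and the harmonic measure at $q$ are
\[
g_E(q):=\operatorname{arcosh}\frac{2q-l-r}{r-l},\qquad
d\omega_{E,q}(x):=\frac{\sqrt{(q-l)(q-r)}}{\pi(q-x)\sqrt{(x-l)(r-x)}}\,dx.
\]
For $c,b\in(0,1]$ and $\nu\ge0$, define
\begin{align*}
\varphi(c,\nu,q)&:=\inf_{E=[l,r]\subset(0,q)}\Bigl\{\log N_c(q)+2\nu g_E(q)-\int_E\log P_c\,d\omega_{E,q}\Bigr\},\\
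F(c,\nu)&:=\sup_{0<q<1}\varphi(c,\nu,q),\\
I(b)&:=\sup_{b\le c\le1}\frac bc\,F\Bigl(c,\frac cb-1\Bigr).
\end{align*}
Here, $b$, $c$, and $\nu$ stand for $\beta/s$, $\beta/t$, and $(s-t)/t$.
The following lemma supplies the zero distribution of an asymptotically optimal test polynomial:

\begin{lemma}[Extremal Measure]\label{lem:eq}
For $c\in(0,1]$ and $\nu\ge0$, there are points $0<l\le r<1$, a positive measure $\mu$ of mass $\nu$ on $[l,r]$, and a constant $C_0$ with the following properties.
The function $L(q):=2\int\log|q-x|\,d\mu(x)-C_0$ satisfies $\log P_c+L\le0$ on $(0,1)$, with equality on $[l,r]$, and
\[
F(c,\nu)=\max_{r\le q<1}\{\log N_c(q)+L(q)\}.
\]
Furthermore, $F(c,\nu)$ is strictly increasing in $\nu$.
\end{lemma}

\begin{lemma}[Single Sign Change]\label{lem:sign}
There is $b_*\in(0.26,1/3)$ such that $I>0$ on $(0,b_*)$ and $I<0$ on $(b_*,1]$.
\end{lemma}

We can now state the main result:

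\begin{proposition}[Threshold for Proportional Exponents]\label{prop:main}
Let $s\to\infty$ along any sequence, and let $\beta=\beta_s$ satisfy $\beta/s\to b\in(0,1]$.
Put $\lambda_s:=s^{-1}\log(1/\delta)\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\liminf\lambda_s>I(b)$, then $\beta$ is $s$-admissible for all large $s$.
\item[(ii)] If $\limsup\lambda_s<I(b)$, then $\beta$ fails to be $s$-admissible for all large $s$.
\end{enumerate}
\end{proposition}

\begin{corollary}[Critical Exponent]\label{cor:crit}
As $s\to\infty$, we have $\beta_*(s)/s\to b_*$.
In particular, for all large $s$, every real $\beta\ge s/3$ is $s$-admissible, whereas some $\beta>0.26\,s$ is not.
\end{corollary}

\begin{proof}
For $0<b<b_*$, take $\beta=\lfloor bs\rfloor+1/2$.
Then $\lambda_s=0<I(b)$, so part (ii) gives $\liminf\beta_*(s)/s\ge b$.
Conversely, suppose that some $\beta\ge(b_*+\epsilon)s$ is inadmissible for infinitely many $s$.
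By Corollary \ref{cor:int}, $\beta<s$, so $\beta/s\to b\in(b_*,1]$ along a subsequence.
Since $I(b)<0\le\lambda_s$, this contradicts part (i).
\end{proof}

\subsection{Relationship to the Product Argument}

The proof in \cite{AKM} treats the factors of $\Sim$ separately, and one can try the same for real exponents.
The factor $|A\cup B|^{-\beta}$ is a kernel for every $\beta>0$, being a mixture of the kernels $e^{-w|A|}e^{-w|B|}e^{w|A\cap B|}$.
By the proof of Lemma \ref{lem:hankel} and formula \eqref{eq:ak} below, the factor $|A\cap B|^\gamma$ is a kernel on sets of size at most $s$ exactly when $\gamma$ is an integer or $\gamma\ge s-1$.
Hence, this argument stops at Corollary \ref{cor:int}.
Both the intervals around the integers and the drop from $s$ to $b_*s$ occur because the denominator repairs an indefinite numerator.

\section{Examples}\label{sec:ex}

The construction in Lemma \ref{lem:hankel} may use a large dimension.
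Here we give two counterexamples in small dimension.

\subsection{Four Active Features}

Consider $\Sim$ with $\beta=1/2$.
Split $26$ features into three pairs and a block of $20$.
Take the $160$ binary vectors with one feature from each pair and one from the block.
Two of them with $u$ common features have similarity $f(u)=\frac u4\sqrt{u/(8-u)}$.
The vector of parities is an eigenvector of the Gram matrix, with eigenvalue
\[
\bigl(f(4)-3f(3)+3f(2)-f(1)\bigr)+19\bigl(f(3)-3f(2)+3f(1)\bigr)=-0.00179\ldots
\]
Four features are needed.
Indeed, the only exceptional $t\le3$ is $t=3$, and $H_3(0)=3/\sqrt5-3\sqrt2+3>0$.

\subsection{Dimension Proportional to the Exponent}

The choice $\rho=1/8$ gives $P_{1/6}(q)\le\sqrt2\,(q^{7/8}-q^2)<0.42$, the middle term being largest at $q^{9/8}=7/16$.
The choice $\rho=37$ gives $N_{1/6}(0.92)>0.44$.
Let $\beta$ be a large half-integer, and let $t\in[6\beta,6\beta+2)$ be exceptional.
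By \eqref{eq:plus} and \eqref{eq:minus}, $\int W^+<0.43^t<\int W^-$, so $H_t(0)<0$.
The construction of Lemma \ref{lem:hankel} now needs no block, and it gives a counterexample in dimension $2t$.
Together with Corollary \ref{cor:crit}, this places the critical exponent on all of $\mathbb R^d\setminus\{\bm0\}$ between $d/12-O(1)$ and $d/3$ for large $d$.

\section{Conclusion}\label{sec:concl}

For $s$-sparse vectors, the kernel lemma of \cite{AKM} extends to all exponents above $(b_*+o(1))s$, and the constant $b_*$ cannot be lowered.
For bounded exponents, and for exponents $bs$ with $0<b<b_*$, it extends only to exponentially small neighborhoods of the integers, under the assumptions of Propositions \ref{prop:small} and \ref{prop:main}.
These are worst-case statements about Gram matrices, and they do not concern the accuracy of the classifier.

We do not know a closed form for $b_*$.
The sharp constant when the dimension, rather than the sparsity, is bounded also remains open.

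\appendix
\section{Proofs}\label{sec:proofs}

We first record elementary properties of the weights.
Let $h(c):=-c\log c-(1-c)\log(1-c)$ and $\kappa_c:=\sup_{y>0}(1-e^{-y})/y^c\le1$.
For every $\rho>0$,
\begin{equation}\label{eq:elem}
e^{h(c)}q(1-q)\le P_c(q)\le\frac{1+\rho}{\rho^c}\,q^{1-\rho}(1-q),
\qquad N_c(q)\le q^2\min\{1,\kappa_cw^c\}.
\end{equation}
The first inequality uses $q^{1-\rho}-q^2\ge(1+\rho)(q-q^2)$, which follows from convexity in $\rho$, and $\inf_\rho(1+\rho)\rho^{-c}=e^{h(c)}$.
The second is Bernoulli's inequality.
For the third, put $y=(\rho-1)w$.
Taking $\rho=1/2$ gives $P_c\le3\sqrt q\,(1-q)$.

Rescaling $\rho$ by $w$, we also have
\begin{equation}\label{eq:rescale}
P_c(q)=w^cq\min_{R>0}\frac{e^R-q}{R^c},\qquad N_c(q)=w^cq\max_{x>0}\frac{q-e^{-x}}{x^c}.
\end{equation}
The minimizer satisfies $R=c(1-qe^{-R})$, so it lies in $[c(1-q),c]$.
We use three further facts.
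\begin{enumerate}
\item[(a)] The functions $\log P_c(q)$ and $\log N_c(q)$ are locally Lipschitz in $(c,q)\in(0,1]\times(0,1)$, because the optimizers stay locally in compact sets. Also, $P_c(q)$ extends continuously by $0$ to $q\in\{0,1\}$.
\item[(b)] The ratio $N_c/P_c$ is strictly increasing in $q$, by \eqref{eq:rescale}.
\item[(c)] The function $\log P_c$ is strictly concave in $\log q$. Indeed, it equals $c\log w-2w+\min_R\{\log(e^{R+w}-1)-c\log R\}$, and the last term is a minimum of concave functions of $w$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
From $\Gamma(\beta)a^{-\beta}=\int_0^1w^{\beta-1}q^{a-1}dq$, we obtain
\[
\Gamma(\beta)Q_t(p)=\int_0^1p^2w^{\beta-1}q^{t-1}G_\gamma\,dq,
\qquad G_\gamma(q):=\sum_{u=0}^t\binom tuu^\gamma(-q)^{t-u}.
\]
Let $z:=1-q$, and let $a_k(\gamma)$ be the $k$-th forward difference of $u^\gamma$ at $0$.
Then $G_\gamma=\sum_{k=1}^t\binom tka_k(\gamma)z^{t-k}$.
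Moreover, $a_k(\gamma)$ is $k$ times the $(k-1)$-th difference of $(1+u)^{\gamma-1}$ at $0$.
Thus, with independent uniform variables $U_i$ on $[0,1]$,
\begin{equation}\label{eq:ak}
a_k(\gamma)=k(\gamma-1)\cdots(\gamma-k+1)\,\mathbb E\bigl[(1+U_1+\cdots+U_{k-1})^{\gamma-k}\bigr].
\end{equation}
In particular, $a_k(\gamma)\ge a_k(m)\ge0$ for $1\le k\le m$.
This settles the case $t\le m$, so let $t>m$.

\emph{The negative part.}
We have $\Gamma(-\gamma)u^\gamma=\int_0^\infty\bigl(e^{-ux}-\sum_{j\le m}(-ux)^j/j!\bigr)x^{-\gamma-1}dx$.
Differences of order $k>m$ remove the polynomial.
With $y:=1-e^{-x}$, the reflection formula gives
\[
a_k(\gamma)=(-1)^{m+1}\frac{\Gamma(\gamma+1)\delta}{\pi}\int_0^\infty(-y)^kx^{-\gamma-1}dx\qquad(k>m).
\]
Taylor's formula for $y\mapsto(z-y)^t$ gives
\[
(-1)^{m+1}\sum_{k>m}\binom tk(-y)^kz^{t-k}
=\frac{t!}{m!\,(t-m-1)!}\int_0^y(y-v)^m(z-v)^{t-m-1}dv.
\]
If $t-m$ is odd, the integrand is non-negative, and the first claim follows.
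If $t$ is exceptional, only the range $v>z$ contributes negatively.
This range occurs when $x>w$, and by the beta integral its contribution is exactly $-(y-z)^t=-(q-e^{-x})^t$.
Hence, $G_\gamma/\Gamma(\gamma+1)=G^+-\delta G^-$, where
\[
G^-:=\frac1\pi\int_w^\infty\frac{(q-e^{-x})^t}{x^{\gamma+1}}dx,
\qquad
G^+\ge\frac{1}{\Gamma(\gamma+1)}\sum_{k=1}^m\binom tka_k(m)z^{t-k}=\frac{G_m}{\Gamma(\gamma+1)}.
\]
Here, $m\ge1$ by assumption.
We set $W^\pm:=w^{\beta-1}q^{t-1}G^\pm$, which gives \eqref{eq:minus}.
Let $M:=\min_R(e^R-q)^tR^{-\beta}$, so that $P_c^t=w^\beta q^tM$.

\emph{The lower bound on $W^+$.}
Write $(e^R-q)^t=\sum_kf_kR^k$.
Then $G_m=m!\,f_m$, so $G^+\ge f_m/(m+1)$.
The positive sequence $z,1,1/2!,1/3!,\ldots$ is log-concave, and so is its convolution power $(f_k)$.
Thus, $f_k\le f_m\theta^{k-m}$ for all $k$, where $\theta:=f_{m+1}/f_m$.
Summing at $R=m/((m+1)\theta)$ gives
\[
\min_R(e^R-q)^tR^{-m}\le e(m+1)f_m.
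\]
The minimizer on the left lies in $[z/t,1]$, and $\beta-m<1$.
Therefore, the left side is at least $zM/t$, and $G^+\ge zM/(et^3)$.
Since $wq\le z$, the lower bound in \eqref{eq:plus} follows.

\emph{The upper bound on $W^+$.}
For $u\ge0$, Hankel's formula states that $u^\gamma/\Gamma(\gamma+1)=\frac1{2\pi i}\int e^{u\zeta}\zeta^{-\gamma-1}d\zeta$.
The contour consists of the circle $|\zeta|=R$ and both sides of the ray $(-\infty,-R]$.
Summing over $u$, and using that $t-m$ is even, we find
\[
G^+=\frac1{2\pi i}\int_{|\zeta|=R}\frac{(e^\zeta-q)^t}{\zeta^{\gamma+1}}d\zeta
-\frac\delta\pi\int_R^w\frac{(q-e^{-x})^t}{x^{\gamma+1}}dx.
\]
On the circle, $|e^\zeta-q|\le e^R-q$.
If $R\le w$, the last integral has modulus at most $z^tR^{-\gamma}/\gamma$.
If $R>w$, it has modulus at most $R^{t-\gamma}/(t-\gamma)$, because $0\le q-e^{-x}\le x$ on $[w,R]$.
Since $\gamma>1$ and $t-\gamma>1$, we obtain $G^+\le2(e^R-q)^tR^{-\gamma}$.
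The minimizer defining $M$ lies in $[z/(2t),1]$, so $G^+\le4tM/z$.
Finally, $w\ge z$ and $P_c^2\le9qz^2$ give $W^+\le4tP_c^t/(qz^2)\le36tP_c^{t-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:int}]
Let $\beta$ be a non-integer.
Every exceptional $t$ exceeds $\gamma+1$, which proves the first claim.
By \eqref{eq:ak}, $k^\beta H_{m+2}(k)\to a_{m+2}(\gamma)<0$ as $k\to\infty$.
Hence, $Q_{m+2}(q^i)<0$ for large $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
We may assume that $\beta$ is a non-integer.
Let $\pi_{j,t}$ be the orthonormal Jacobi polynomials for the weight $(q(1-q))^t$ on $[0,1]$.
By \cite[(4.1.1), (4.3.3), and Theorem 7.32.1]{Szego},
\[
\max_{[0,1]}\pi_{j,t}^2=\pi_{j,t}(1)^2=(2j+2t+1)\frac{(j+2t)!}{j!\,t!\,t!}.
\]
Put $\xi:=\sqrt2-1$, so that $\xi^2=3-2\sqrt2$ and $\xi^2+2\xi=1$.
The trinomial coefficient times $\xi^{2(j+t)}$ is then a multinomial probability, and it is at most $1$.

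(i) Let $t\le s$ be exceptional and $\deg p\le s-t$.
By \eqref{eq:plus} and \eqref{eq:elem}, $W^+\ge(q(1-q))^t/(es^3)$.
Expanding $p$ in the $\pi_{j,t}$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:sup}
\max_{[0,1]}p^2\le3es^5\xi^{-2s}\int_0^1p^2W^+dq.
\end{equation}
Since $q-e^{-x}\le\min\{x,1\}$, we have $G^-\le1$.
As $wq\le1$ and $t-1>\beta\ge1/2$,
\begin{equation}\label{eq:crude}
W^-\le w^{\beta-1}q^{t-1}\le w^{-1/2}.
\end{equation}
Thus, $\int W^-\le\sqrt\pi$.
Since $3e\sqrt\pi<15$, the hypothesis gives $Q_t(p)\ge0$.

(ii) By enlarging $C$, we may assume that $s$ is large.
Implied constants depend only on $B$.
Choose an exceptional $t$ with $|t-s/\sqrt2|\le1$, and let $p:=\pi_{s-t,\,t-3}$.
Taking $\rho=1/s$ in \eqref{eq:elem} gives $W^+\le36es^{B+1}(q(1-q))^{t-3}$.
Hence, $\int p^2W^+\le36es^{B+1}$.

The counts $(s-t,t-3,t-3)$ are within $O(1)$ of the mean of the multinomial law with probabilities $(\xi^2,\xi,\xi)$.
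Stirling's formula therefore gives $p(1)^2\ge s^{-O(1)}\xi^{-2s}$.
By Markov's inequality for derivatives, $|p(q)|\ge|p(1)|/2$ when $\frac1{8s^2}\le1-q\le\frac1{4s^2}$.
For these $q$ and for $x\in[\log s,1+\log s]$, we have $(q-e^{-x})^t\ge(1-2/s)^s$.
Thus, $W^-(q)\ge s^{-O(1)}$ there, and $\int p^2W^-\ge s^{-O(1)}\xi^{-2s}$.
For large $C$, this gives $Q_t(p)<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eq}]
We omit $c$ from $P_c$ and $N_c$.
For an interval $E$ to the left of $q$ and any $a\in\mathbb C$, the Poisson--Jensen formula gives
\begin{equation}\label{eq:PJ}
\log|q-a|\le g_E(q)+\int\log|x-a|\,d\omega_{E,q}(x),\quad\text{with equality if }a\in E.
\end{equation}
Let $\sigma$ be a positive measure of mass $\nu$ on $[0,1]$, and let $L_\sigma(q):=2\int\log|q-a|\,d\sigma(a)$.
Integrating \eqref{eq:PJ}, we obtain
\begin{equation}\label{eq:test}
\varphi(c,\nu,q)\ge\log N(q)+L_\sigma(q)-\sup_{(0,1)}(\log P+L_\sigma).
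\end{equation}
If the right endpoint of $E$ tends to $q$, then $g_E(q)\to0$ and $\omega_{E,q}$ concentrates at $q$.
Hence,
\begin{equation}\label{eq:ratio}
\varphi(c,\nu,q)\le\log\bigl(N(q)/P(q)\bigr).
\end{equation}

\emph{The measure.}
If $\nu=0$, take $\mu=0$, $C_0=\log\max P$, and let $l=r$ be the maximizer of $P$.
If $\nu>0$, apply \cite[Theorem I.1.3]{ST} to the continuous weight $P^{1/(2\nu)}$ on $[0,1]$.
After scaling, it gives a constant $C_0$ and a measure $\mu$ of mass $\nu$, whose support $S\subset(0,1)$ is compact and has positive capacity.
The function $\psi:=\log P+L$ satisfies $\psi\ge0$ on $S$, and $\psi\le0$ outside a set of capacity zero.
An interval with such a set removed is non-thin at every point of the interval \cite[Section 3.8]{Ransford}.
Since $L$ is subharmonic and $P$ is continuous, $\psi\le0$ everywhere.

For $x>0$, the function $\log|q-x|$ is concave in $\log q$ on either side of $x$.
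By (c), $\psi$ is strictly concave in $\log q$ off $S$.
On the closure of a gap of $S$, it is continuous by monotone convergence and vanishes at both ends.
It would then be positive inside the gap.
Hence, $S$ is an interval $[l,r]$.
The same argument shows that $\psi<0$ on $(r,1)$, also when $\nu=0$.

\emph{The value of $F$.}
For $q>r$, take $E=[l,r]$ and use the equality case of \eqref{eq:PJ}; if $\nu=0$, let $E$ shrink to $r$ instead.
Together with \eqref{eq:test}, this gives $\varphi(c,\nu,q)=\log N(q)+L(q)$.
For $q\le r$, fact (b) and \eqref{eq:ratio} give $\varphi(c,\nu,q)\le\log N(r)+L(r)$.
The function $\log N+L$ is continuous on $[r,1)$ and tends to $-\infty$ at $1$.
This proves the formula for $F$.
Let $q_*\ge r$ attain the maximum.

\emph{Strict monotonicity.}
By definition, $F$ is non-decreasing in $\nu$, so it suffices to consider small increments $\epsilon>0$.
Let $g:=g_{[0,r]}$, extended by zero on $[0,r]$.
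Add to $\mu$ the arcsine law of $[0,r]$ with mass $\epsilon$.
This adds $2\epsilon g$ and a constant to $L$, so \eqref{eq:test} gives
\begin{equation}\label{eq:pert}
F(c,\nu+\epsilon)\ge\log N(q)+L(q)+2\epsilon g(q)-\sup(\psi+2\epsilon g)\quad\text{for all }q.
\end{equation}
To the right of $r$, the function $L$ increases, so $\psi(q)\ge-O(q-r)$ as $q\downarrow r$.
Meanwhile, $g(q)$ has order $\sqrt{q-r}$.
Thus, the supremum in \eqref{eq:pert} is positive and is attained at some $q_\epsilon>r$.

If $q_*=r$, take $q=q_\epsilon$.
The right side is $\log(N/P)(q_\epsilon)$, which exceeds $\log(N/P)(r)=F(c,\nu)$ by (b).
If $q_*>r$, take $q=q_*$.
Since $\psi<0$ on $(r,1)$ and $\psi\to-\infty$ at $1$, we have $q_\epsilon\to r$ as $\epsilon\to0$.
For small $\epsilon$, the right side is at least $F(c,\nu)+2\epsilon(g(q_*)-g(q_\epsilon))>F(c,\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
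Each interval $E$ gives an upper bound for $\varphi$ that is continuous in $(c,\nu,q)$ on the open range $q>\max E$.
Thus, $\varphi$ is upper semicontinuous.
It tends to $-\infty$ as $q\to0$ or $q\to1$, locally uniformly in $(c,\nu)$.
At $0$, this follows from \eqref{eq:ratio} and \eqref{eq:elem}; at $1$, fix $E$ and use $N_c\le w^c$.
Hence, $F$ and $I$ are upper semicontinuous, and the supremum defining $I$ is attained.

If $I(b)\ge0$, then $F(c,c/b-1)\ge0$ for some $c\in[b,1]$.
Strict monotonicity then gives $I(b')>0$ for all $b'<b$.
We show below that $I(b)>0$ for some $b>0.26$ and that $I(1/3)<0$.
The lemma follows with $b_*:=\max\{b\mid I(b)\ge0\}$.

\emph{Comparison with Jacobi weights.}
Let $V(q):=Aq^a(1-q)$ with $A,a>0$, and let $K:=a+1+2\nu$.
Let $l\le r$ now denote the roots of
\[
D(x):=K^2x^2-(K^2+a^2-1)x+a^2.
\]
The classical equilibrium measure $\sigma$ for $V$ has density $\sqrt{-D(x)}/(2\pi x(1-x))$ on $[l,r]$.
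Indeed, since $D(0)=a^2$ and $D(1)=1$, Stieltjes inversion gives
\[
2\int\frac{d\sigma(x)}{\zeta-x}=\frac{\sqrt{D(\zeta)}}{\zeta(\zeta-1)}-\frac a\zeta-\frac1{\zeta-1},
\qquad\sqrt{D(\zeta)}\sim K\zeta\text{ at infinity}.
\]
Thus, $\sigma$ has mass $\nu$, and $\log V+L_\sigma$ attains its maximum throughout $[l,r]$.
At $q>r$, it falls short of the maximum by
\[
\Lambda(q):=\int_r^q\frac{\sqrt{D(x)}}{x(1-x)}\,dx.
\]
Set $\Lambda:=0$ on $(0,r]$.
Then
\begin{align}
P_c\le V&\ \Longrightarrow\ F(c,\nu)\ge\log(N_c/V)(q)-\Lambda(q)\quad\text{for }q>r,\label{eq:cmp1}\\
P_c\ge V&\ \Longrightarrow\ F(c,\nu)\le\sup_q\{\log(N_c/V)(q)-\Lambda(q)\}.\label{eq:cmp2}
\end{align}
The first implication is \eqref{eq:test}.
For the second, use \eqref{eq:ratio} when $q\le r$.
When $q>r$, use $E=[l,r]$ and equality in \eqref{eq:PJ}, or let $E$ shrink to $r$ if $\nu=0$.

\emph{The lower bound.}
Let $c=2/5$ and $z=1-q$, and take $R=z/2$ in \eqref{eq:rescale}.
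We have $w/z\le q^{-1/2}$.
A comparison of power series in $z$ gives $1+(e^{z/2}-1)/z\le\frac32(1+w/12)\le\frac32q^{-1/12}$.
Hence,
\[
P_{2/5}(q)\le\tfrac32\,2^{2/5}q^{1-1/5-1/12}(1-q)\le1.98\,q^{0.7}(1-q)=:V(q).
\]
Take $\nu=0.535$, so that $K=2.77$, $l=0.07432\ldots$, and $r=0.85920\ldots$.
Let $q=0.93$ and $y:=\sqrt{(q-r)/(1-r)}=0.7090\ldots$.
Since $\sqrt{x-l}/x$ decreases for $x\ge r$,
\[
\Lambda(q)\le\frac{K\sqrt{r-l}}{r}\cdot2\sqrt{1-r}\,(\operatorname{artanh}y-y)<0.38.
\]
The choice $\rho=24$ gives $\log N_{2/5}(q)>-1.626$, whereas $\log V(q)<-2.026$.
By \eqref{eq:cmp1}, $F(2/5,0.535)>0.02$.
Thus, $I(b)>0$ at $b=0.4/1.535>0.26$.

\emph{The upper bound.}
We must show that $F(c,3c-1)<0$ for $c\in[1/3,1]$.
Since $w<(1-q)/q$, \eqref{eq:elem} gives $N_1<P_1$.
The maximum in Lemma \ref{lem:eq} is attained, so
\begin{equation}\label{eq:one}
F(1,\nu)<0\quad\text{for every }\nu\ge0.
\end{equation}
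For $c<1$, put $\eta:=1-c$ and $V:=e^{h(c)}q(1-q)\le P_c$.
Then $K=6c$ and $D(x)=1-K^2x(1-x)$.
By \eqref{eq:elem},
\[
\log(N_c/V)(q)\le\log\kappa_c-h(c)+\eta\log\frac q{1-q}.
\]
The function $\eta\log\frac q{1-q}-\Lambda(q)$ is largest at the point $q>r$ where $\sqrt{D(q)}=\eta$.
At this point,
\[
\frac q{1-q}=\frac{(Kq)^2}{1-\eta^2},\qquad
Kq=3c+\sqrt{10c^2-2c}\le6.3c-0.42,\qquad
\Lambda(q)\ge\int_0^\eta\frac{2v^2\,dv}{1-v^2}.
\]
The middle inequality holds because $0.89c^2-0.772c+0.1764$ has negative discriminant.
For the last one, substitute $v=\sqrt{D(x)}$ and use $2x-1\le1$.
By \eqref{eq:cmp2}, $F(c,3c-1)\le X(c)+Y(c)$, where
\begin{align*}
X(c)&:=\log\kappa_c-h(c)+2\eta-(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta),\\
Y(c)&:=2(1-c)\log(6.3c-0.42).
\end{align*}
The function $X$ is convex: $\log\kappa_c$ is a supremum of affine functions, $-h$ is convex, and the remaining terms have $\eta$-derivative $-\log(1-\eta^2)$.
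The function $Y$ is concave.

On $[\frac13,\frac12]$, $[\frac12,\frac34]$, and $[\frac34,1]$, bound $X$ by its chords and $Y$ by its tangents at $0.42$, $0.6$, and $1$, respectively.
The maximizer defining $\kappa_c$ solves $y/(e^y-1)=c$, which gives $\kappa_{1/3}<0.69$, $\kappa_{1/2}<0.64$, and $\kappa_{3/4}<0.67$.
The endpoint values are therefore bounded above as follows:
\begin{center}
\begin{tabular}{l|rrrr}
\hline
$c$ & $1/3$ & $1/2$ & $3/4$ & $1$\\
\hline\hline
$X(c)$ & $-0.88$ & $-1.09$ & $-0.95$ & $0$\\
Adjacent tangents of $Y$ & $0.79$ & $1.07$ & $0.89$ & $0$\\
\hline
\end{tabular}
\end{center}
Hence, $X+Y<0$ on $[1/3,1)$.
With \eqref{eq:one}, this gives $I(1/3)<0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
(i) Suppose that $\beta$ is inadmissible along a subsequence.
By Lemmas \ref{lem:hankel} and \ref{lem:weight}, there are an exceptional $t\le s$ and a polynomial $p$ of degree at most $s-t$ with
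\[
\int p^2W^+=1<\delta\int p^2W^-.
\]
Passing to a further subsequence, we may assume that $c_s:=\beta/t\to c\in[b,1]$.
Then $t/s\to b/c$ and $(s-t)/t\to\nu:=c/b-1$.

By \eqref{eq:sup}, $\max_{[0,1]}p^2\le6^s$ for large $s$.
By \eqref{eq:crude}, $W^-\le(wq)^{\beta-1}$.
Choose a compact interval $\Omega\subset(0,1)$ outside which $wq\le7^{-2/b}$.
The part of $\int p^2W^-$ outside $\Omega$ then tends to $0$.
On $\Omega$, fact (a) and \eqref{eq:minus} give
\[
W^-\le O(1)\,N_{c_s}^{t-1}\int_1^\infty\rho^{-c_s-1}d\rho=O(N_{c_s}^t).
\]
Thus, there are points $q_s\in\Omega$ such that
\begin{equation}\label{eq:point}
\log(1/\delta)\le\log p(q_s)^2+t\log N_{c_s}(q_s)+O(1).
\end{equation}
We may assume that $q_s\to q\in\Omega$.

Fix an interval $E=[l,r]\subset(0,q)$.
For $x\in E$, expansion in Legendre polynomials gives $p(x)^2\le s^3\int_x^{x+1/s}p^2$.
By (a), $P_{c_s}^t$ varies by a bounded factor on $[x,x+1/s]$.
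Hence, \eqref{eq:plus} gives $p^2P_{c_s}^t=O(s^6)$ on $E$.
Summing \eqref{eq:PJ} over the zeros of $p$, we obtain
\[
\log p(q_s)^2\le2(s-t)g_E(q_s)-t\int\log P_{c_s}\,d\omega_{E,q_s}+O(\log s).
\]
Insert this into \eqref{eq:point}, divide by $s$, and let $s\to\infty$.
Taking the infimum over $E$ gives
\[
\liminf\lambda_s\le\frac bc\,\varphi(c,\nu,q)\le I(b),
\]
contrary to the hypothesis.

(ii) Choose $c\in[b,1]$ and $\nu:=c/b-1$ with $\frac bcF(c,\nu)>\limsup\lambda_s\ge0$.
By \eqref{eq:one}, $c<1$.
Take $\mu$, $[l,r]$, $C_0$, and $L$ from Lemma \ref{lem:eq}.
By continuity, there is $q_0\in(r,1)$ such that $F_0:=\log N_c(q_0)+L(q_0)$ satisfies $\frac bcF_0>\limsup\lambda_s$.

Let $t$ be the largest exceptional integer not exceeding $bs/c$.
It exists for large $s$, because $c<1$.
We have $t\le s$, $c_s:=\beta/t\to c$, and $(s-t)/t\to\nu$.
If $\nu=0$, let $p=1$.
Otherwise, let $p$ be monic of degree $s-t$, with zeros at equally spaced quantiles of $\mu$.
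In both cases, the counting measure of the zeros, divided by $t$, converges weakly to $\mu$.

The logarithmic kernel is upper semicontinuous.
Thus, whenever $q_s\to q\in[0,1]$,
\[
\limsup\frac1t\log\bigl(p(q_s)^2P_{c_s}(q_s)^{t-2}\bigr)\le C_0+L(q)+\log P_c(q)\le C_0.
\]
Compactness and \eqref{eq:plus} give $\int p^2W^+\le e^{t(C_0+o(1))}$.

Since $q_0>r$, the functions $t^{-1}\log p^2$ converge to $C_0+L$ uniformly near $q_0$.
Let $\rho_0$ attain $N_c(q_0)$.
Restrict the double integral given by \eqref{eq:minus} to a neighborhood of $(q_0,\rho_0)$, let $s\to\infty$, and then shrink the neighborhood.
This gives $\int p^2W^-\ge e^{t(C_0+F_0-o(1))}$.
Therefore,
\[
\frac{\delta\int p^2W^-}{\int p^2W^+}\ge\exp\Bigl(s\Bigl(\frac bcF_0-\lambda_s-o(1)\Bigr)\Bigr)\to\infty.
\]
Hence, $Q_t(p)<0$ for all large $s$, and Lemma \ref{lem:hankel} gives a binary counterexample.
\end{proof}

\end{document}
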